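# The minimax signal threshold for variable selection in linear regression with stratified survey data

Claude

*Autonomous unpublished manuscript*

## Abstract

Survey-weighted information criteria are known to find the influential covariates when the dimension is fixed. We determine how strong the signal must be when the dimension grows. Consider a linear regression with $q$ active covariates among $p$, and a stratified, possibly informative, multistage sample of $n$ independent primary units, $n_h$ of them from stratum $h$. We assume bounded and well-conditioned covariates, bounded weights, light-tailed errors and $q\log p\le n^{1-\delta}$. For every allocation, the minimax threshold for exact selection is, up to constants,

$$n\beta_{\min}^2\asymp\log p+\sum_h(q/n)^{2n_h}.$$

A randomized polynomial-time procedure attains this threshold without knowing $q$. The lower bound holds with equal weights and a correct model whose errors have a known logistic density. For normal errors it holds up to a factor $\log n$. Proportional stratification can therefore make selection polynomially harder than simple random sampling. When $q\gg\sqrt n$, the pseudo-likelihood BIC needs $n\beta_{\min}^2\gtrsim q^2/n$ in the worst case, with any penalty computed from the covariates and the design.

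**Key Words:** Variable selection; Sampling weights; Stratification; BIC; Minimax threshold; Selection consistency.

## 1 Introduction

Large surveys record many characteristics of each respondent, and analysts want to know which of them matter for a given outcome. The sample is usually spread over many strata, often with only one or two primary sampling units (PSUs) in each. The number of relevant covariates need not be small compared with the number of PSUs.

For independent and identically distributed (i.i.d.) data, the limits of selection are well understood. In the Gaussian linear model, the smallest nonzero coefficient must be of order at least $(\log p/n)^{1/2}$ (Wainwright 2009). Correspondingly, the extended BIC of Chen and Chen (2008) charges each variable a penalty that grows with $\log p$.

For survey data, Xu, Chen and Mantel (2013) put the sampling weights into BIC through the pseudo-likelihood and proved selection consistency. Lumley and Scott (2015) developed criteria adjusted for design effects. Dumitrescu, Qian and Rao (2021) treated longitudinal surveys, and An, Dagdoug and Haziza (2026) treated imputation models. These analyses keep the dimension fixed. Jasiak and Tuvaandorj (2026) let it grow, but study inference after selection. This leaves a basic question. Once the weights are used, can a complex sample identify the same variables as an i.i.d. sample of comparable size?

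We answer this question for linear regression, under the boundedness and growth conditions of Section 2. Beyond constant factors, the design adds the term $\sum_h(q/n)^{2n_h}$ to the usual price $\log p$. We give a polynomial-time procedure that pays only this price, for any allocation and with $p$ possibly much larger than $n$. We show that the price cannot be avoided in the worst case, even when the model is correct, the error density is known and all weights are equal. We also show that retuning the penalty of the pseudo-likelihood BIC does not in general achieve it.

Several earlier ideas are involved. The bias of least squares of order dimension$/n$ under misspecification is studied by Chang, Kuchibhotla and Rinaldo (2023). Chang and Kuchibhotla (2026) remove it to high order for i.i.d. data, using random permutations for computation. Garg, Pabbaraju, Shiragur and Valiant (2023) show that one and two draws per source differ sharply in testing a discrete average distribution. They also note that Poisson sample sizes restore the i.i.d. model. Averaging over subsamples that mimic simple random samples is the inverse sampling of Hinkins, Oh and Scheuren (1997) and Rao, Scott and Benhin (2003). We combine an approximate form of it with the constant-step gradient recursion for least squares (Bach and Moulines 2013). Our lower bound builds on moment matching (Lepski, Nemirovski and Spokoiny 1999), with the added constraint that the strata sum exactly to a member of the model.

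Section 2 describes the sampling framework. Section 3 presents the procedure, and Section 4 establishes its consistency. Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2 Sampling design and super-population

A sample of $n_h\ge1$ PSUs is taken from stratum $h$, and $n=\sum_hn_h$. We observe the stratum labels. The elements sampled in PSU $i$ have covariates $x_{il}\in\mathbb R^p$, responses $y_{il}$ and nonnegative weights $w_{il}$, which we record in the measure $\nu_i=\sum_lw_{il}\delta_{(x_{il},y_{il})}$.

We assume that the $\nu_i$ are independent, and identically distributed within each stratum. The weights are unbiased and scaled so that

$$n^{-1}\sum_iE\nu_i=P,\tag{2.1}$$

where $P$ is the population law of $(x,y)$. Strata and weights may depend on the response.

This covers two standard settings. In the model-design setting, the PSUs in each stratum are i.i.d. under a super-population, and are selected by simple random sampling without replacement. In the design-based setting of Krewski and Rao (1981), the finite population is fixed and PSUs are drawn with replacement, possibly with unequal probabilities. In both, subsampling is independent across sampled PSUs.

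The coefficient $\beta$ is defined by $E_P(xe)=0$, where $e=y-x^T\beta$. We wish to recover $s_0=\{j:\beta_j\ne0\}$, and we write $\beta_{\min}=\min_{j\in s_0}|\beta_j|$. Fix $K\ge1$ and $\delta\in(0,1)$, and let $n\to\infty$ under the following conditions.

- **(C1)** $\|x\|_\infty\le1$, and the total weight of each PSU is at most $K$.
- **(C2)** The eigenvalues of $\Sigma=E_P(xx^T)$ lie in $[1/K,K]$, and those of $E_P(e^2xx^T)$ are at most $K$.
- **(C3)** $E\int\exp(|e|/K)\,d\nu_i\le K$ for every $i$.
- **(C4)** $|s_0|\le q$, where $1\le q\le p$, $p\to\infty$ and $q\log p\le n^{1-\delta}$.

The allocation is unrestricted. It enters the results through

$$\Lambda(q)=\log p+\sum_h(q/n)^{2n_h}.\tag{2.2}$$

## 3 Selection with a corrected pseudo-likelihood fit

### 3.1 Correcting the fit

Put $A_i=\int xx^Td\nu_i$, $b_i=\int xy\,d\nu_i$ and $\hat\Sigma=n^{-1}\sum_iA_i$. The normal pseudo-log-likelihood is

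$$l_n(\theta)=-\tfrac12\sum_i\int(y-x^T\theta)^2d\nu_i .$$

For a model $u\subseteq\{1,\dots,p\}$, let $\hat\beta_u$ maximize $l_n$ over vectors supported on $u$. Let $P_u$ be the coordinate projection onto $u$.

Set $m=\lceil1/\delta\rceil$ and $\bar d=\lfloor n^{1-\delta/2}/\log p\rfloor$. Without looking at the data, split each stratum having $n_h\ge2m$ into groups of between $m$ and $2m-1$ PSUs, and treat the groups as strata. This changes $\Lambda(d)$ by at most 1 for $d\le\bar d$. In describing and analyzing the procedure we may therefore assume $n_h<2m$.

Given $u$ and a positive integer $d\ge|u|$, put $\eta=1/(Kd)$ and $\tau=Kd/n$. Draw a random *schedule* as follows. Independently in each stratum $h$, order the PSUs uniformly at random, and assign them the first $n_h$ event times of a Poisson process of rate $n_h$. Let $T_i$ be the time assigned to PSU $i$.

Start from $\theta=\hat\beta_u$. Visit the PSUs with $T_i\le1$ in decreasing order of $T_i$, and update

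$$\theta\leftarrow\theta+\eta R_i(b_i-A_iP_u\theta),\qquad R_i=\begin{cases}P_u,&T_i>\tau,\\ I,&T_i\le\tau.\end{cases}\tag{3.1}$$

The *corrected fit* $\tilde\beta(u)$ is the expectation of the final $\theta$ over the schedule. Its coordinates in $u$ estimate coefficients. Its other coordinates are scores for the omitted variables.

The motivation is as follows. Until a stratum runs out of PSUs, the schedule produces an i.i.d. stream that represents $P$. The recursion mainly remembers PSUs with $T_i=O(\tau)$, and stratum $h$ runs out that early with probability of order $\tau^{n_h}$. Averaging over schedules then recovers the precision of the whole sample.

### 3.2 Implementing the selection by forward and backward steps

The procedure uses constants $C_0$, $R$ and $\Gamma$. It starts from a weighted Dantzig selector (Candès and Tao 2007), and continues with a batch form of forward-backward selection (Zhang 2011).

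1. Let $\beta^\circ$ minimize $\|\theta\|_1$ subject to $\|n^{-1}\sum_i(b_i-A_i\theta)\|_\infty\le C_0(\log p/n)^{1/2}$. Set $u=\{j:n(\beta_j^\circ)^2>\Gamma\log p\}$, $\hat q=|u|$, $k=\hat q$ and $d=\min\{p,(R+3)\hat q\}$.
2. If $k=0$, return $\hat s=u$.
3. Repeat $R$ times: add to $u$ the $k$ indices outside $u$ with the largest $|\tilde\beta_j(u)|$, or all remaining indices if there are fewer than $k$.
4. Retain only those $j\in u$ with $n\tilde\beta_j(u)^2>\Gamma\Lambda(\hat q)$. Replace $k$ by $\lfloor k/2\rfloor$ and go to step 2.

Step 4 is a Wald form of BIC, with $\Gamma\Lambda(\hat q)$ in place of $\log n$. We call the procedure corrected forward-backward selection (CFB).

## 4 Consistency of CFB

We first bound the error of the corrected fit over all models that the search can visit. Let $\theta_u$ minimize $(\beta-\theta)^T\hat\Sigma(\beta-\theta)$ over vectors supported on $u$, and put

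$$\bar\beta(u)=\theta_u+\hat\Sigma(\beta-\theta_u).$$

This vector holds the coefficients and scores for the noiseless response $x^T\beta$. It equals $\beta$ when $u\supseteq s_0$.

Below, $\|\cdot\|$ is the Euclidean norm. Constants depend only on $K$ and $\delta$, and convergence is uniform over populations and allocations.

**Theorem 1** *Under (C1)–(C4), there is a constant $C_1$ such that, with probability tending to 1,*

$$\|\{\tilde\beta(u)-\bar\beta(u)\}_D\|\le C_1\sqrt{\frac{(|u\triangle s_0|+|D|)\Lambda(d)}n}+C_1\sqrt{\frac dn}\,\|\beta_{s_0\setminus u}\|\tag{4.1}$$

*simultaneously for all $d\le\min(p,\bar d)$ and all sets $u,D$ with $|u\cup D|\le d$.*

The bound shrinks as $u$ approaches $s_0$. This allows each cycle of CFB to halve the bound on the number of mistakes.

**Theorem 2** *Under (C1)–(C4), there are constants $C_0,R,\Gamma$ and $C_2$ such that*

$$n\beta_{\min}^2\ge C_2\Lambda(|s_0|)\quad\text{implies}\quad\Pr(\hat s=s_0)\to1 .$$

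*This remains true when each corrected fit is replaced by an average over $n^{C}$ independent schedules, for a suitable constant $C$. CFB then runs in time polynomial in $n$ and $p$.*

Neither theorem requires $E_P(y\mid x)$ to be linear.

## 5 Limits of selection

### 5.1 Arbitrary selection rules

Let $f$ be the standard logistic or the standard normal density. Put $\kappa=1$ in the first case and $\kappa=(\log n)^{1/2}$ in the second.

For a given allocation, let $\mathcal P_f(c)$ be the class of stratified populations that satisfy (C1)–(C4) with $K=25$ and have the following three properties. Each PSU is a single element of weight one. Under $P$, the error $e$ is independent of $x$ and has density $f$. Finally,

$$n\beta_{\min}^2\ge c\Big\{\log p+\kappa^{-2}\sum_h(q/n)^{2n_h}\Big\}.$$

**Theorem 3** *There is $c>0$, depending only on $\delta$, such that for every sequence of allocations and every sequence $(p,q)$ as in (C4),*

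$$\liminf_{n\to\infty}\ \inf_{\hat s}\ \sup_{\mathcal P_f(c)}\Pr(\hat s\ne s_0)\ge\tfrac12 .$$

*The infimum is over all rules, which may use $f$, $q$ and the stratum labels.*

For $K\ge25$, Theorem 2 and the logistic case of Theorem 3 show that $\Lambda(q)$ is the minimax threshold under (C1)–(C4). Table 5.1 gives its form for equal allocations.

**Table 5.1** Minimax thresholds under (C1)–(C4), up to constants.

| PSUs per stratum | Threshold for $\beta_{\min}$ | Largest $q$ with the i.i.d. threshold |
|---|---|---|
| 1 | $\sqrt{\log p/n}+q/n$ | $n^{1/2}(\log p)^{1/2}$ |
| 2 | $\sqrt{\log p/n}+(q/n)^2$ | $n^{3/4}(\log p)^{1/4}$ |
| fixed $k$ | $\sqrt{\log p/n}+(q/n)^k$ | $n^{1-1/(2k)}(\log p)^{1/(2k)}$ |
| $n$ (no stratification) | $\sqrt{\log p/n}$ | the whole range (C4) |

Equal weights correspond to proportional allocation. In our framework, such a design estimates every population mean at least as precisely as an i.i.d. sample. Yet take $q=n^{4/5}$, with $p$ polynomial in $n$. The threshold is about $n^{-1/2}$ without stratification, $n^{-2/5}$ with two PSUs per stratum, and $n^{-1/5}$ with one.

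### 5.2 The pseudo-likelihood BIC

Consider criteria of the form

$$-2l_n(\hat\beta_s)+\mathrm{pen}(s),\tag{5.1}$$

where the penalty is any function of $s$, the covariates, the weights and the stratum labels. The criterion of Xu, Chen and Mantel (2013) has $\mathrm{pen}(s)=|s|\log n$.

**Theorem 4** *Let $(p,q)$ be as in (C4), with $q/\sqrt n\to\infty$. For every allocation, there are two populations, each with a sampling design, that satisfy (C1)–(C4) with $K=25$ and have the following properties. The errors are standard normal and independent of $x$, $\Sigma=I$, all weights are $3/4$ or $3/2$, and $\beta_{\min}\ge q/(40n)$. For every penalty, under at least one of the two, $s_0$ fails to be the unique minimizer of (5.1) over $|s|\le q$ with probability at least $1/2-o(1)$.*

If every stratum has at least two PSUs and $q\gg(n\log p)^{1/2}$, then $q^2/n\gg\Lambda(q)$. In that case CFB is consistent under both populations.

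## 6 Concluding remarks

Under (C1)–(C4), a stratified sample has the same selection threshold as an i.i.d. sample exactly when $\sum_h(q/n)^{2n_h}=O(\log p)$. A second PSU per stratum is usually justified by variance estimation. Our results show that it also enlarges the set of models that can be identified.

The threshold describes the worst case, and particular populations may be much easier. The hard populations have strata closely aligned with a categorical structure in the covariates. We have not calibrated the constants of CFB for practical use. We have also not settled the factor $\log n$ for normal errors, or treated generalized linear models or unbounded weights.

## Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $K,\delta$ and may change between occurrences. Let $\|M\|_{(d)}$ be the largest operator norm of a principal submatrix of $M$ of order at most $d$. Put

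$$g_i=\int xe\,d\nu_i,\qquad B_i=\int e^2xx^Td\nu_i,\qquad\sigma_i^2=\int e^2d\nu_i .$$

Then $\sum_iEg_i=0$ and $(a^Tg_i)^2\le Ka^TB_ia$.

### A.1 Two lemmas

**Lemma 1** *For a suitable $C_0$, the event $G$ on which*

$$\|\hat\Sigma-\Sigma\|_{(\bar d)}\le\frac1{20K},\quad\Big\|\frac1n\sum_iB_i\Big\|_{(\bar d)}\le2K,\quad\Big\|\frac1n\sum_ig_i\Big\|_\infty\le C_0\sqrt{\frac{\log p}n},\quad\max_i\sigma_i\le C_0\log n$$

*has probability tending to 1.*

*Proof.* Complete $\nu_i/K$ to a probability measure with an atom at $e=0$. Jensen's inequality for the convex function $t\mapsto\exp\{\max(1,\sqrt t/K)\}$ gives $E\exp(\sigma_i/K^{3/2})\le4$. This proves the fourth bound. Since $\|g_i\|_\infty\le\sqrt K\sigma_i$, Bernstein's inequality proves the third.

For the first two bounds we use an inequality of Rudelson and Vershynin (2008); see Foucart and Rauhut (2013, Lemma 12.36). For fixed $z_i\in\mathbb R^p$ with $\|z_i\|_\infty\le M$, independent random signs $\epsilon_i$ and $d\le n$,

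$$E\Big\|\sum_{i=1}^n\epsilon_iz_iz_i^T\Big\|_{(d)}\le CM\sqrt{d\log p\,\log^3n}\ \Big\|\sum_{i=1}^nz_iz_i^T\Big\|_{(d)}^{1/2}.$$

Now let the $z_i$ be independent and random, with $M\le C\log n$ and $n^{-1}\sum Ez_iz_i^T\preceq KI$. Put $Z=E\|n^{-1}\sum(z_iz_i^T-Ez_iz_i^T)\|_{(\bar d)}$. Symmetrization gives $Z\le o(1)(Z+K)^{1/2}$, so $Z\to0$.

Draw one $x$ from the normalization of $\nu_i$, and let $z_i$ be $x$ times the square root of the mass of $\nu_i$. Then $E(z_iz_i^T\mid\nu_i)=A_i$, and the inequalities of Jensen and Markov give the first bound. The same argument with the measure $1\{\sigma_i\le C_0\log n\}e^2\nu_i$ gives the second. ∎

On $G$, principal submatrices of $\hat\Sigma$ of order at most $\bar d$ have eigenvalues in $[1/(2K),2K]$.

Fix $d\le\bar d$, a model $u$ and a unit vector $v$ such that $U=u\cup\operatorname{supp}v$ has at most $d$ elements. Until the final union bound in A.2, vectors and matrices are restricted to $U$. Since $\operatorname{tr}A_i\le1/\eta$,

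$$0\preceq\eta A_i\preceq I,\qquad\|\eta A_ia\|^2\le\eta\,a^TA_ia.\tag{A.1}$$

Note that $\eta n\tau=1$. Also $1/\tau\ge n^{\delta/2}/K$, so $\exp(-c/\tau)$ absorbs any fixed power of $n$ after $c$ is decreased.

Write $E_*$ for expectation over the schedule, given the data. Let $N_h(t)$ be the Poisson process of stratum $h$, and say that PSU $i$ *arrives* at time $T_i$. Its arrival rate $\rho_i(t)$ is $n_h/\{n_h-N_h(t-)\}$ until it arrives, and zero afterwards. Thus $\rho_i\le2m$, and $\rho_i=1$ while its stratum has had no event.

For $s\le t\le1$, define $\Phi_{s,t}$ by applying the following maps in increasing order of time: $I-\eta P_uA_i$ at each $T_i\in(s,t]$, and $P_u$ at time $\tau$ if $\tau\in(s,t]$. An arrival leaves the coordinates outside $u$ unchanged. On $u$, it applies a contraction and adds a vector no longer than the part outside $u$. Hence $\|\Phi_{s,t}\|\le2n$.

Put $a_t=\Phi_{0,t}v$. Unrolling (3.1) shows that the final iterate satisfies

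$$v^T\theta=\eta\sum_{T_i\le1}a_{T_i-}^Tb_i+a_1^T\hat\beta_u.\tag{A.2}$$

**Lemma 2** *Let $w$ be determined by the schedule up to time $s$, with $\|w\|\le2n$, and let $w$ be supported on $u$ if $s\ge\tau$. On $G$,*

$$E_*\|\Phi_{s,t}w\|^2\le C\exp\{-c(t-s)/\tau\}E_*\|w\|^2+\exp(-c/\tau).$$

*The same holds conditionally on the whole schedule of any one stratum. In particular, $E_*\|a_t\|^2\le C\exp(-ct/\tau)$ for $t\le1$.*

*Proof.* It suffices to prove the version conditional on a stratum $h$. Its fewer than $2m$ arrivals at most double the norm before $\tau$, and do not increase it afterwards.

Before $\tau$, the arrival of PSU $i$ increases the squared norm of a vector $a$ by at most

$$\eta\{(P_ua)^TA_i(P_ua)+2a^TA_ia\}.$$

The rates are at most $2m$, so on $G$ the expected squared norm grows at relative rate at most $C/\tau$. Over $[0,\tau]$ this costs a constant factor.

After $\tau$ the vector is supported on $u$, and an arrival decreases its squared norm by at least $\eta a^TA_ia$. Let $W_t$ be the sum of the $A_i$, restricted to $u$, over the strata other than $h$ that have had no event by time $t$. These PSUs arrive at rate 1. On $G$, $\lambda_{\min}(E_*W_1)\ge2c_0n$ for a constant $c_0>0$.

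The events $\mathcal E_t=\{\lambda_{\min}(W_t)\ge c_0n\}$ decrease in $t$. Hence the expectation of $\|\Phi_{s,t}w\|^21_{\mathcal E_t}$ decays at relative rate at least $c_0/\tau$ after time $\tau$.

The matrix Chernoff inequality (Tropp 2012, Theorem 1.1) concerns a sum $W$ of independent positive semidefinite $d\times d$ matrices of norm at most $M$. If $\lambda_{\min}(EW)\ge\mu$, it gives $\Pr\{\lambda_{\min}(W)\le\mu/2\}\le d\exp\{-\mu/(8M)\}$. With $M=2mKd$, we get $\Pr_*(\mathcal E_1^c)\le d\exp(-c/\tau)$. The bound $\|\Phi_{s,t}w\|\le4n^2$ completes the proof. ∎

### A.2 Proof of Theorem 1

The corrected fit is linear in the response, so we treat $x^T\beta$ and $e$ separately.

**Step 1: the response $x^T\beta$.** Write $x^T\beta=x^T\theta_u+r$. For the response $x^T\theta_u$, the recursion stays at $\theta_u$.

For the response $r$, it starts at zero. Put $b_i^r=\int xr\,d\nu_i$ and $S=n^{-1}\sum b_i^r=\hat\Sigma(\beta-\theta_u)$, so that $P_uS=0$. On $G$,

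$$\|r\|_n^2:=n^{-1}\sum_i\int r^2d\nu_i\le2K\|\beta_{s_0\setminus u}\|^2.$$

By (A.2), the contribution of $r$ to $v^T\tilde\beta(u)$ is

$$\eta E_*\int_0^1\sum_i\rho_i(t)\,a_t^Tb_i^r\,dt.$$

Outside $u$, the vector $a_t$ equals $v$ before $\tau$ and vanishes afterwards. Replacing every $\rho_i$ by 1 therefore gives exactly $v^TS$.

Now $\Pr_*\{\rho_i(t)\ne1\}\le2mt$ and $(a^Tb_i^r)^2\le a^TA_ia\int r^2d\nu_i$. By Cauchy–Schwarz and Lemma 2, the error of this replacement is at most

$$C\eta\int_0^1\{n\exp(-ct/\tau)\}^{1/2}\{tn\|r\|_n^2\}^{1/2}dt\le C\sqrt\tau\,\|r\|_n.$$

This gives the second term of (4.1).

**Step 2: decomposition for the response $e$.** On $G$ the initial least squares vector has norm at most 1. By Lemma 2, the last term of (A.2) contributes at most $C\exp(-c/\tau)$.

It remains to bound $E_*X$, where $X=\eta\sum_{T_i\le1}a_{T_i-}^Tg_i$. Consider the joint law of data and schedule, and reveal the data of a PSU only when it arrives. Stratum $h$ then supplies fresh PSUs at rate $n_h$ until it is exhausted.

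Put $\bar g_h=Eg_i$ for $i$ in stratum $h$. Since $\sum_hn_h\bar g_h=0$, we have $X=M-Y$, where $M$ is the compensated sum and

$$Y=\eta\int_0^1\sum_hn_h1\{N_h(t)\ge n_h\}\,a_t^T\bar g_h\,dt.$$

**Step 3: the exhausted strata.** Fix data in $G$. Let $a_t^h$ be defined like $a_t$, but skipping the arrivals from stratum $h$. Then

$$a_t=a_t^h-\sum_{i\in h,\ T_i\le t}\Phi_{T_i,t}\,\eta P_uA_ia_{T_i}^h.\tag{A.3}$$

Define

$$\psi_h(t)^2=E_*(\bar g_h^Ta_t^h)^2,\qquad\phi_h(t)^2=E_*\sum_{i\in h}(a_t^h)^TA_ia_t^h.$$

The process $a^h$ is independent of the schedule of stratum $h$. It equals $a$ on $\{N_h(1)=0\}$, an event of probability at least $\exp(-2m)$. Hence $E_*F(a_t^h)\le CE_*F(a_t)$ for every $F\ge0$. Also $\sum_h(\bar g_h^Ta)^2\le K^2n\|a\|^2$ by (C2). Lemma 2 now yields

$$\sum_h\{\psi_h(t)^2+\phi_h(t)^2\}\le Cn\exp(-ct/\tau).\tag{A.4}$$

By (C3), $\|\bar g_h\|\le C\sqrt d\le C\eta^{-1/2}$. Condition on the schedule of stratum $h$, and apply (A.1) and Lemma 2 to (A.3). The conditional mean of $|a_t^T\bar g_h|$ is at most

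$$\psi_h(t)+C\sum_{i\in h,\ T_i\le t}\big[\exp\{-c(t-T_i)/\tau\}\phi_h(T_i)+\exp(-c/\tau)\big].$$

Suppose $n_h=k$. Then $\Pr_*\{N_h(t)\ge k\}\le Ct^k$, and for $F\ge0$,

$$E_*\Big[1\{N_h(t)\ge k\}\sum_{\text{events }s\le t}F(s)\Big]=k\Pr\nolimits_*\{N_h(t)\ge k-1\}\int_0^tF\le Ct^{k-1}\int_0^tF.$$

Let $H_k$ be the number of strata with $n_h=k$. Cauchy–Schwarz over these strata and (A.4) give

$$\sum_{h:n_h=k}E_*\big[1\{N_h(t)\ge k\}|a_t^T\bar g_h|\big]\le C\sqrt{H_kn}\;t^k\exp(-ct/\tau).$$

Integrating, we obtain on $G$

$$E_*|Y|\le C\sum_{k<2m}\sqrt{H_k/n}\;\tau^k\le C\sqrt{\Lambda(d)/n}.\tag{A.5}$$

**Step 4: the martingale.** Let $M_\ell$ be the part of $M$ accumulated on $I_\ell=((\ell-1)\tau,\ell\tau]\cap(0,1]$. Let $V_\ell$ be the sum of its squared jumps plus its predictable quadratic variation. By (C2), Lemma 1 and Lemma 2, on $G$,

$$E_*V_\ell\le C\eta^2n\int_{I_\ell}E_*\|a_t\|^2dt\le C\eta\exp(-c\ell).\tag{A.6}$$

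For $\gamma>0$ put $F=\gamma M_\ell-\gamma^2V_\ell/2$. For every real $z$ we have $\exp(z-z^2/2)\le1+z+z^2/2$. Hence $\exp(F)$ is dominated by the exponential local martingale whose jump factors are $1+z+z^2/2$, where $z$ runs over the jumps of $\gamma M_\ell$. It follows that $EE_*\exp(F)\le1$; compare Delyon (2009).

We next use the inequality of Finner (1992). Suppose $Z_J\ge0$ depends only on the independent variables indexed by $J$, and $c_J\ge0$ satisfy $\sum_{J\ni i}c_J\le1$ for each $i$. Then $E\prod Z_J^{c_J}\le\prod(EZ_J)^{c_J}$.

Let $\pi_J$ be the probability that $J$ is the set of PSUs with $T_i\le\ell\tau$. Let $F_J$ be the $E_*$-conditional mean of $F$ given that event. It depends only on the data of the PSUs in $J$. By symmetry within a stratum, $\sum_{J\ni i}\pi_J\le E_*N_h(\ell\tau)/n_h=\ell\tau$. The inequalities of Finner and Jensen give

$$E\exp\Big(\frac{E_*F}{\ell\tau}\Big)\le\prod_J\{E\exp(F_J)\}^{\pi_J/(\ell\tau)}\le\{EE_*\exp(F)\}^{1/(\ell\tau)}\le1.$$

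So for $z\ge1$, except with probability $\exp(-z-\ell)$,

$$E_*M_\ell\le\gamma E_*V_\ell/2+\ell\tau(z+\ell)/\gamma.$$

Insert (A.6), choose the nonrandom $\gamma$ that minimizes the resulting bound, and sum over $\ell$. Since $\eta\tau=1/n$,

$$\Pr\big\{G,\ E_*M>C\sqrt{z/n}\big\}\le\exp(-z).\tag{A.7}$$

**Step 5: union bound.** There are at most $kp^k$ pairs $(u,D)$ with $D\ne\emptyset$ and $|u\triangle s_0|+|D|=k$. There are at most $p$ values of $d$. The unit sphere of $\mathbb R^D$ has a $1/2$-net with at most $5^k$ points. Apply (A.7) at each net point with $z=5k\log p$. The total failure probability tends to zero. Together with Steps 1–3, this proves (4.1). ∎

### A.3 Proof of Theorem 2

Work on $G$ and on the event of Theorem 1. Put $q_0=|s_0|$ and $\lambda_0=C_0(\log p/n)^{1/2}$.

**The initial model.** Let $\Delta=\beta^\circ-\beta$. Since $\beta$ is feasible, $\|\Delta\|_1\le2\sqrt{q_0}\|\Delta\|$ and $\|\hat\Sigma\Delta\|_\infty\le2\lambda_0$. If $q_0=0$, then $\Delta=0$ and $\hat s=\emptyset$.

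Otherwise, split $\Delta$ into blocks of $q_0$ coordinates in decreasing order of magnitude. The block norms sum to at most $\|\Delta\|+\|\Delta\|_1/\sqrt{q_0}\le3\|\Delta\|$. Hence

$$\Big(\frac1K-\frac9{20K}\Big)\|\Delta\|^2\le\Delta^T\hat\Sigma\Delta\le4\lambda_0\sqrt{q_0}\|\Delta\|,$$

so $\|\Delta\|\le8K\sqrt{q_0}\lambda_0$.

Take $C_2\ge4\Gamma(3/2)^{4m}$. Every $j\in u\triangle s_0$ then has $n\Delta_j^2\ge\Gamma\log p$, and every $j\in s_0\setminus u$ has $|\beta_j|\le2|\Delta_j|$. For large $\Gamma$, it follows that $|u\triangle s_0|\le q_0/2$ and $q_0/2\le\hat q\le3q_0/2$.

Put $\lambda^2=\Gamma\Lambda(\hat q)/n$. Since $\Lambda(tq)\le t^{4m}\Lambda(q)$ for $t\ge1$, we have $\beta_{\min}\ge2\lambda$. For large $\Gamma$ we also have, with $k=\hat q$,

$$|u\setminus s_0|\le k,\qquad\|\beta_{s_0\setminus u}\|^2\le k\lambda^2.\tag{A.8}$$

We show that one cycle turns (A.8) into the same statement with $k/4$ in place of $k$. This preserves (A.8) when $k\ge2$, and forces $u=s_0$ when $k=1$.

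Throughout a cycle, $|s_0\setminus u|\le k$, $|u\setminus s_0|\le(R+1)k$ and $|u\cup s_0|\le d\le\bar d$. The sets $D$ used below have $|D|\le k$. For them, the first term in (4.1) is at most a number $\zeta$ with $\zeta^2=C_Rk\lambda^2/\Gamma$, where $C_R$ depends only on $R,K,\delta$.

**Forward steps.** Put $\Psi=(\beta-\theta_u)^T\hat\Sigma(\beta-\theta_u)$ and $S=\hat\Sigma(\beta-\theta_u)$. Then

$$\frac{\|\beta_{s_0\setminus u}\|^2}{2K}\le\frac{\|\beta-\theta_u\|^2}{2K}\le\Psi\le2K\|\beta_{s_0\setminus u}\|^2.$$

Since $\Psi=\beta_{s_0\setminus u}^TS_{s_0\setminus u}$, we get $\|S_{s_0\setminus u}\|\ge\{\Psi/(2K)\}^{1/2}$.

The added set $D$ satisfies $\|\tilde\beta(u)_D\|\ge\|\tilde\beta(u)_{s_0\setminus u}\|$. Applying (4.1) to both sets gives

$$\|S_D\|\ge\{(2K)^{-1/2}-o(1)\}\sqrt\Psi-2\zeta.$$

If $\Psi\ge64K\zeta^2$, this is at least $\sqrt\Psi/(4\sqrt K)$. Adding $S_D/(2K)$ to $\theta_u$ lowers the quadratic form by at least $\|S_D\|^2/(2K)\ge\Psi/(32K^2)$. A forward step never increases $\Psi$. Therefore, after $R$ steps,

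$$\Psi\le\max\Big\{2K\Big(1-\frac1{32K^2}\Big)^Rk\lambda^2,\ 64K\zeta^2\Big\}.$$

**Backward step.** For $D\subseteq u$ with $|D|\le k$, (4.1) gives $\|\{\tilde\beta(u)-\beta\}_D\|\le C\sqrt\Psi+\zeta$. Choose $R$, and then $\Gamma$, so large that

$$(C\sqrt\Psi+\zeta)^2\le k\lambda^2/32,\qquad\|\beta_{s_0\setminus u}\|^2\le k\lambda^2/8.$$

Each index of $u$ that is misclassified in step 4 has $|\tilde\beta_j(u)-\beta_j|\ge\lambda$. There cannot be $k$ such indices, so the bound applies to all of them together, and there are at most $k/32$.

A wrongly deleted index has $|\beta_j|\le2|\tilde\beta_j(u)-\beta_j|$. These indices add at most $k\lambda^2/8$ to $\|\beta_{s_0\setminus u}\|^2$. This proves (A.8) with $k/4$.

**Computation.** An extra error of $1/n$ in each coordinate of $\tilde\beta(u)$ only enlarges $C_1$. Apply (A.2) to the response $y-x^T\hat\beta_u$, with $v$ a coordinate vector. By $G$, (A.8) and $\|a_t\|\le2n$, each required coordinate of $\theta-\hat\beta_u$ is bounded by a fixed power of $n$. By Hoeffding's inequality, $n^C$ fresh schedules per fit give accuracy $1/n$ in all $O(\log n)$ fits, with probability tending to 1. Step 1 of CFB is a linear program. ∎

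### A.4 Proof of Theorem 3

We now use the original, unsplit strata. Put $B=\sum_h(q/n)^{2n_h}$. Both densities satisfy $(-\log f)''\le1$, so a shift by $t$ has Kullback–Leibler divergence at most $t^2/2$.

Suppose first that $B\le\kappa^2\log p$. Give all strata the same law, with independent random signs as covariates. Let $\beta$ have a single nonzero entry, equal to $\{\log p/(2n)\}^{1/2}$, at an unknown position. Each of the $p$ laws has divergence at most $(\log p)/4$ from the law with $\beta=0$. Fano's inequality proves the claim.

Suppose now that $B>\kappa^2\log p$. Strata with $n_h>m$ contribute at most 1 to $B$. So for some $k\le m$, the number $H_k$ of strata with $n_h=k$ satisfies

$$H_k(q/n)^{2k}\ge B/(2m)\ge1.\tag{A.9}$$

In particular, $H_k\ge(n/q)^2$ and $q\ge\sqrt n$. The next lemma hides a location shift within a group of strata.

**Lemma 3** *There is an integer $J$, depending only on $\delta$, with the following property. Let $L=(2J+1)\ell+2$ for an integer $\ell$, with $n^\delta/m\le L\le n/k$. Then there are priors $\Pi_0,\Pi_1$ on $L$-tuples of nonnegative functions $(f_1,\dots,f_L)$ such that:*

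1. *Almost surely, $\sum_hf_h=Sf(\cdot-\mu)$ and $f_h\le f(\cdot-\mu)$, where $L/4\le S\le L$ and $|\mu|\le1/L$.*
2. *The prior means $m_0,m_1$ of $\mu$ satisfy $m_1-m_0\ge cL^{-k}/\kappa$.*
3. *Complete each $f_h$ to a probability law by an atom at an extra point, and make $k$ independent draws from each. The two mixture laws of these draws differ by at most $n^{-2}$ in total variation.*

*Proof.* **Configurations.** Put $\gamma=1/(32\kappa)$. A *type* is a pair $(a,t)$ with $a\in\{0,\dots,k\}$ and $|t|\le1$. Let $\rho_a=(k+a)/(4k)$. Given types for $L-1$ strata with $|\sum t_h|\le1$, put

$$S=\tfrac12+\sum_{h<L}\rho_{a_h},\qquad\mu=\frac\gamma S\sum_{h<L}t_h,$$

$$f_h=\rho_{a_h}f-\gamma t_hf'\quad(h<L),\qquad f_L=\tfrac12f+S\{f(\cdot-\mu)-f+\mu f'\}.\tag{A.10}$$

These functions sum to $Sf(\cdot-\mu)$. For the logistic density, $\gamma|f'|\le f/8$ and $f_L=\{1/2+O(1/L)\}f$. Property 1 follows.

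For the normal density the same bounds hold on $|y|\le4\kappa$. Outside this interval, replace every $f_h$ by $Sf(\cdot-\mu)/L$. This gives property 1, and changes each completed law by at most $n^{-5}$ in total variation. In proving property 3 we may therefore use the signed laws (A.10), at a cost of $O(n^{-4})$. Products of at most $n$ of them have total variation norm at most 2.

A multiset of types defines a random tuple, by assigning the types to the first $L-1$ strata in uniformly random order. It is thus enough to construct priors on multisets.

**Priors.** Define a base law $Q$ as follows. For each $j=-J,\dots,J$, take $\ell$ types with $t=j/J$. Independently for each $j$, choose the counts of their $a$-values uniformly among the $(k+1)$-tuples of nonnegative integers with sum $\ell$. Under $Q$, the $t$-values sum to zero.

Let $Q_{j,a}$ be the law obtained by adding one type $(a,j/J)$. At level $j$, the counts are then uniform among the tuples with sum $\ell+1$ whose $a$th entry is positive. This excludes a fraction $k/(\ell+k+1)$ of all such tuples. Hence $\|Q_{j,a}-Q_{j,0}\|_{TV}\le C/L$.

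Choose numbers $\omega_j$ with $\sum_j\omega_j\pi(j/J)=\pi'(0)$ for every polynomial $\pi$ of degree at most $2J$. Define the signed measure

$$\sigma=\sum_{j=-J}^J\sum_{a=0}^k\omega_j(-1)^a\binom kaQ_{j,a}.$$

It has total mass zero. Its positive and negative parts have a common mass $M\le C/L$. Let $\Pi_1$ and $\Pi_0$ be these parts divided by $M$.

Let $S_0$ be $1/2$ plus the sum of the $\rho$-values of the base types. Under $Q_{j,a}$ we have $\mu=\gamma(j/J)/(S_0+\rho_a)$. Therefore

$$\int\mu\,d\sigma=\gamma E_Q\sum_a\frac{(-1)^a\binom ka}{S_0+\rho_a}=\gamma E_Q\frac{k!\,(4k)^{-k}}{\prod_{a=0}^k(S_0+\rho_a)}\ge c\gamma L^{-k-1}.$$

Dividing by $M$ proves property 2. Since $|\mu|\le4\gamma/L$, the same inequality shows that $M\ge cL^{-k}$.

**Indistinguishability.** Fix the base types and an ordering. Let $\mathcal L_a(t)$ be the law of all the draws when the added type is $(a,t)$. Only $2k$ factors of this product depend on $t$: those of the added stratum and those of stratum $L$.

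All derivatives of $f$ are integrable. By (A.10), the $r$th $t$-derivative of each such factor has norm $O(L^{1-r})$ for $r\ge1$. The formulas of Leibniz and Taylor give, in total variation,

$$\sum_j\omega_j\mathcal L_a(j/J)=\mathcal L_a'(0)+O(L^{2k-2J-1}).$$

At $t=0$ we have $f_L=f/2$ and $\partial_tf_L=0$. So each term of $\mathcal L_a'(0)$ has one factor $-\gamma f'$, exactly $k-1$ factors that are affine in $a$, and other factors that are free of $a$. Thus $\mathcal L_a'(0)$ is a polynomial in $a$ of degree at most $k-1$. The alternating sum over $a$ annihilates it.

Average over the base types and the ordering, and divide by $M$. The two mixture laws then differ by $O(L^{3k-2J-1})+O(n^{-4})$. This is at most $n^{-2}$ for $J$ large enough. ∎

**The population.** Let $d$ be a power of two with $(q-1)/2<d\le q-1$. Choose $L$ as in Lemma 3 with $n/d\le kL\le2n/d$. Put $d_0=\lfloor H_k/(4L)\rfloor$, so that $H_k/(8L)\le d_0\le d/4$.

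Each element belongs to a cell $g\in\{0,1,\dots,d\}$ and has a preliminary response $y^\circ$. The strata are of two kinds.

- Each cell $g=1,\dots,d_0$ receives its own $L$ strata with $n_h=k$, and an independent tuple from the prior, with location $\mu_g$. An element of such a stratum lies in cell $g$ with sub-density $f_h$ for $y^\circ$. Otherwise it lies in cell 0, and $y^\circ$ has density $f$.
- In all remaining strata, the cell is uniform on $\{d_0+1,\dots,d\}$, and $y^\circ$ has density $f(\cdot-\mu_g)$. Here $\mu_g=t$ for $d_0<g\le2d_0$, with $t$ chosen below, and $\mu_g=0$ for $g>2d_0$.

Put $\mu_0=0$. With all weights equal to one, $y^\circ-\mu_g$ has density $f$ in every cell under $P$. Each cell $g\ge1$ has probability in $[1/(4d),2/d]$.

Let $z_1,\dots,z_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix, and let $z_0=0$. Define the unit vector $\alpha=(2d_0d)^{-1/2}\sum_{g=1}^{2d_0}z_g$. With an independent random sign $\xi$, set

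$$x_1=\xi,\qquad(x_2,\dots,x_{d+1})=(z_g-\xi\alpha)/2,\qquad y=y^\circ+3\sum_{j=2}^{d+1}x_j.$$

The remaining covariates are independent random signs.

Put $\vartheta=d^{-1}\sum_g\mu_gz_g$, so that $\vartheta^Tz_g=\mu_g$. The linear model holds, with an error of density $f$ that is independent of $x$. Writing $\bar\mu=d_0^{-1}\sum_{g=1}^{d_0}\mu_g$, its coefficients are

$$\beta_1=\vartheta^T\alpha=\sqrt{\frac{d_0}{2d}}\,(\bar\mu+t),\qquad\beta_{j+1}=3+2\vartheta_j\ge1\quad(1\le j\le d),$$

and zero otherwise. The inequality holds because $|t|\le1/L$ below.

The matrix $E_P(z_gz_g^T)$ has eigenvalues in $[1/4,2]$. The map $(v_1,v')\mapsto(v_1-\alpha^Tv'/2,\ v'/2)$ has squared singular values in $[0.19,1.31]$. So the eigenvalues of $\Sigma$ lie in $[1/25,3]$. Together with property 1, this verifies (C1)–(C3) with $K=25$.

**The two hypotheses.** Under the null, use $\Pi_0$ and $t=-\bar\mu$, so that $\beta_1=0$. Under the alternative, use $\Pi_1$ and $t=-m_0$. We compare both with the intermediate choice of $\Pi_0$ and $t=-m_0$.

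By property 3, the alternative and intermediate mixtures differ by at most $d_0n^{-2}$ in total variation. Given the tuples, the null and intermediate laws have divergence at most $(nd_0/d)(\bar\mu-m_0)^2$. The mean of this bound is at most $n/(dL^2)=O(1/L)$. By Pinsker's inequality, the total variation distance between the null and alternative mixtures tends to zero.

Under the alternative, property 2 and (A.9) give

$$n(E\beta_1)^2\ge cH_kL^{-2k}/\kappa^2\ge cB/\kappa^2,\qquad n\operatorname{Var}(\beta_1)=O(1/L).$$

Recall that $B/\kappa^2>\log p$. For small $c$, the alternative population therefore lies in $\mathcal P_f(c)$ and has $1\in s_0$, with prior probability tending to 1. The null population always lies in $\mathcal P_f(c)$ and has $1\notin s_0$. For any rule, the two average error probabilities sum to at least $1-o(1)$. ∎

### A.5 Proof of Theorem 4

Let $d$ be a power of two in $(q/2,q]$. Let $z_1,\dots,z_d$ be the rows of a Hadamard matrix whose first column consists of ones. Under $P$, take independently a uniform cell $g$, a random sign $\xi$ and a standard normal $\varepsilon$. Set $(x_1,\dots,x_d)=\xi z_g$ and $e=\xi\varepsilon$. The remaining covariates are independent random signs.

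All strata have this law. Sample single elements, making those with $\varepsilon<0$ twice as likely to be selected as the others. The weights are then $3/4$ for $\varepsilon<0$ and $3/2$ for $\varepsilon>0$.

The two populations have $\beta_2=\dots=\beta_d=1$, $\beta_j=0$ for $j>d$, and $\beta_1=0$ or $\beta_1=d/(20n)$. Couple them by using the same covariates, weights and errors.

In the model $\{1,\dots,d\}$, the error $\hat\beta_1-\beta_1$ is the average over cells of the weighted cell means of $\varepsilon$. With probability tending to 1, every cell count lies in $[n/(2d),2n/d]$. Condition on such counts, which makes the cell means independent.

In a cell with $r$ elements, the number $Z$ with $\varepsilon>0$ is binomial $(r,1/3)$. Put $W=(3Z-r)/(4r)$. Then $W\in[-1/4,1/2]$, $EW=0$ and $EW^2=1/(8r)$. The expected weighted mean is

$$\sqrt{\frac2\pi}\,E\frac{3W}{1+W}=-3\sqrt{\frac2\pi}\,E\frac{W^2}{1+W}\le-\sqrt{\frac2\pi}\,\frac1{4r}\le-\frac d{11n}.$$

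Its second moment is $O(1/r)$, because $E(w\varepsilon)=0$ and the weights sum to at least $3r/4$. So $\hat\beta_1-\beta_1$ has conditional variance $O(1/n)$. Since $d/\sqrt n\to\infty$, we have $\hat\beta_1-\beta_1\le-d/(20n)$ with probability tending to 1.

On this event, $|\hat\beta_1|$ is smaller in the population with $\beta_1\ne0$ than in the population with $\beta_1=0$. Adding variable 1 to $\{2,\dots,d\}$ lowers $-2l_n$ by $\hat\beta_1^2$ times a factor common to the two populations. The penalties are also common. Hence, if (5.1) correctly prefers the smaller model when $\beta_1=0$, it wrongly prefers it when $\beta_1\ne0$. The two failure probabilities sum to at least $1-o(1)$. ∎
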